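# RELAXED GENERALIZED MONOTONE PROBLEMS ARE HARDER THAN AFFINE ONES UNDER POLYNOMIALLY ACCURATE EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a $1$-Lipschitz, $q$-relaxed generalized monotone mapping of an infinite-dimensional Hilbert space, where $0<q<1$. We count the evaluations of $T$ needed to solve $\mu x+Tx=0$ to fixed accuracy as $\mu\to0$. This equation is a special case of a system of generalized nonlinear variational inequalities. An evaluation at $x$ may have an error of size $\mu^a(1+\|x\|)$, where $a$ is fixed but arbitrarily large. Put $p=\pi/(2\arccos q)$. For affine $T$ and $a>2p+2$, the number of evaluations is $\mu^{-p}$ up to a logarithmic factor. We prove that for nonlinear $T$ every deterministic or randomized method needs at least $\mu^{-p-\sigma}$ evaluations in the worst case, where $\sigma=\sigma(q,a)>0$. In this model, therefore, affine problems cease to be the hardest ones under an arbitrarily small angular relaxation of monotonicity.

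*2020 Mathematics Subject Classification.* 47J20, 49J40, 65Y20.

*Key words and phrases.* System of variational inequalities, relaxed generalized monotone mapping, iterative algorithm, oracle complexity.

## 1. Introduction and preliminaries

The cost of iterative methods is commonly estimated by studying affine problems, and in the classical settings this loses nothing. Quadratic functions give the optimal lower bounds for smooth convex minimization [10]. Affine mappings do so for contractions and nonexpansive mappings [13], and for strongly monotone Lipschitz variational inequalities [11, 16]. Algorithms are accordingly often designed from the region that contains the spectrum of the derivative [2].

Much recent work concerns weaker forms of monotonicity [1, 6, 7]. Extending the systems of Verma [15], Li, Guo, Liu and Kang [9] considered relaxed generalized monotone mappings, for which the angle between $x-y$ and $Tx-Ty$ may be obtuse but stays away from $\pi$. A differential form of this condition occurs in [8]. We show that, when evaluations have any fixed polynomial accuracy, affine problems give the wrong exponent of complexity for this class, for every obtuse angle bound. We know of no earlier separation of this kind under an angle condition.

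Throughout, $H$ is an infinite-dimensional real Hilbert space. Given a closed convex set $K\subseteq H$, the system in [9] asks for $x,y\in K$ such that

$$
\begin{cases}\langle\alpha(M(Ay,By)-f)+x-y,\,u-x\rangle\ge0,\\ \langle\beta(N(Cx,Dx)-g)+y-x,\,u-y\rangle\ge0,\end{cases}\qquad\forall u\in K.\tag{1.1}
$$

Take $K=H$, $f=g=0$, $N=0$, $A=C=D=I$, $B=T$ and $M(u,v)=\mu u+v$. For all $\alpha,\beta>0$, the system becomes $y=x$ and

$$\mu x+Tx=0.\tag{1.2}$$

Lower bounds for (1.2) are thus lower bounds for (1.1). The letters in (1.1) will be reused below with other meanings.

**Definition 1.1** ([9]). Let $0<q<1$. A mapping $T:H\to H$ is *$q$-relaxed generalized monotone* if

$$\langle Tx-Ty,x-y\rangle\ge-q\|Tx-Ty\|\,\|x-y\|,\qquad\forall x,y\in H.$$

We put $\delta=\arccos q$ and $p=\pi/(2\delta)>1$.

For a $1$-Lipschitz mapping of this kind, the contraction condition of [9, Theorem 2.1] requires $\mu>q$. Equation (1.2) nevertheless has a unique solution $x^*$ for every $\mu>0$, by Lemma 2.1. Our question is the cost of finding it.

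**Definition 1.2.** Fix $a>0$. A *method* chooses points $x\in H$ adaptively and possibly at random. For each point it receives a vector within distance $\mu^a(1+\|x\|)$ of $Tx$, and the error may depend on the history. Let $\mathcal N(\mu)$ be the least number of evaluations with which some method outputs, with probability at least $1/2$, a point within distance $1/2$ of $x^*$. This must hold for all admissible errors and all $1$-Lipschitz, $q$-relaxed generalized monotone $T$ with $\|x^*\|\le1$. Define $\mathcal N_{\rm aff}(\mu)$ in the same way using only affine $T$.

We shall prove that, for $a>2p+2$ and small $\mu$,

$$\mu^{-p}\lesssim\mathcal N_{\rm aff}(\mu)\lesssim\mu^{-p}\log(1/\mu),\qquad\text{whereas}\qquad\mathcal N(\mu)\ge\mu^{-p-\sigma}$$

with $\sigma=\sigma(q,a)>0$. The last inequality is the main result. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $q$ and on fixed cutoff functions.

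The affine upper bound uses a classical conformal mapping method [12]. The passage from a chain of subspaces to a lower bound is standard [3, 10], as are the Littlewood–Paley techniques [5] in our estimates. The new ingredient is the nonlinear mapping (2.5). Its motivation resembles Clegg's observation [4] that a nonlinear filter can escape the relation between gain and phase that constrains causal linear filters.

We also need the Hadamard–Lévy theorem.

**Lemma 1.1** (see [14]). *Let $F$ be a $C^1$ self-mapping of a Banach space. If every $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le R$ for all $x$, then $F$ is bijective and $F^{-1}$ is $R$-Lipschitz.*

## 2. Main results

**Lemma 2.1.** *For a Lipschitz mapping $T:H\to H$, the following statements are equivalent:*

(a) *$T$ is $q$-relaxed generalized monotone;*

(b) *$\|s(x-y)+Tx-Ty\|\ge s\sin\delta\,\|x-y\|$ for all $s>0$ and $x,y\in H$;*

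(c) *for every $s>0$, the mapping $sI+T$ is bijective and its inverse is $(s\sin\delta)^{-1}$-Lipschitz.*

*They hold if $T$ is $C^1$ and $\|su+T'(x)u\|\ge s\sin\delta\,\|u\|$ for all $s>0$ and $x,u\in H$.*

*Proof.* With $u=x-y$ and $v=Tx-Ty$, statement (b) reads $q^2s^2\|u\|^2+2s\langle u,v\rangle+\|v\|^2\ge0$ for all $s>0$. This is (a). Clearly (c) implies (b).

Assume (b). The contraction principle makes $sI+T$ bijective for large $s$. It also carries bijectivity from $s$ to every $s'$ with $|s'-s|<s\sin\delta$, which proves (c). For the last assertion, apply (b)$\Rightarrow$(c) to each $T'(x)$ and use Lemma 1.1. □

We first treat affine mappings. For $0<\mu<1$, let $\Psi(w)=\psi_{-1}w+\psi_0+\psi_1w^{-1}+\cdots$, with $\psi_{-1}<0$, map $\{|w|>1\}$ conformally onto the complement of

$$\{-\mu/2+re^{i\phi}:0\le r\le3,\ |\phi|\le\pi-\delta\}.$$

Its coefficients are real, and $\Psi(w_*)=-\mu$ for some $w_*>1$.

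**Algorithm 2.1.** *Compute*

$$\psi_{-1}y_1=T(0),\qquad\psi_{-1}y_{k+1}=T(y_k)-T(0)-\sum_{l=0}^{k-1}\psi_ly_{k-l},$$

*and output $\sum_{k=1}^Nw_*^{-k}y_k$.*

**Theorem 2.1.** *If $a>2p+2$, then $\mathcal N_{\rm aff}(\mu)\lesssim\mu^{-p}\log(1/\mu)$ for all sufficiently small $\mu$.*

*Proof.* Write $Tx=Bx+T(0)$ and complexify $B$. Note that $\|T(0)\|\le2$. If $z=-\mu/2-re^{i\phi}$ with $|\phi|\le\delta$, then $s=\mu/2+r/\cos\delta$ satisfies $s\sin\delta-|z+s|\ge(\mu/2)\sin\delta$. Lemma 2.1 gives $\|(z-B)^{-1}\|\lesssim1/\mu$. The same bound holds for $|z|\ge2$.

Hence $(\Psi(w)-B)^{-1}=\sum_{k\ge1}R_kw^{-k}$ with $\|R_k\|\lesssim1/\mu$. Comparison of coefficients shows that the exact iterates are $y_k=R_kT(0)$, so $x^*=\sum_{k\ge1}w_*^{-k}y_k$.

The function $\log|\Psi^{-1}|$ is positive and harmonic in a sector of half-angle $\delta$ with vertex $-\mu/2$. Up to translation it does not depend on $\mu$. Mapping the sector onto a half-plane by the $p$th power and applying Harnack's inequality gives $\log w_*\gtrsim\mu^p$. Thus the truncation error is at most $1/4$ for some $N\asymp\mu^{-p}\log(1/\mu)$.

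Errors in the recurrence propagate by convolution with $(R_k)$. By induction, the computed iterates have norm $O(1/\mu)$ and differ from the exact ones by $O(N\mu^{a-2})$. The output changes by $O(N^2\mu^{a-2})$, which tends to zero. □

We now construct the difficult nonlinear problem. Fix a large integer $\ell$, depending only on $q$ and $a$, and put

$$\eta=\ell^{-1/2},\qquad c=\ell^{-5},\qquad\gamma=\frac1p+\frac c4,\qquad\vartheta=\frac{\pi\gamma}2=\delta+\frac{\pi c}8.$$

We assume $\gamma\le(1+1/p)/2$. For an integer $m\ge1$, put $h_k=2^k$, $n=h_m$ and $\nu=n^{-a-3}$. Implied constants do not depend on $\ell$, $m$ or $a$.

Let $X=l_2(\mathbb Z)$. Let $X_l$ consist of the sequences vanishing for $t>l$, and let $P_l$ be the orthogonal projection onto $X_l$. Put $Sx(t)=x(t-1)$ and $\nabla=I-S^{-1}$. The *symbol* of a convolution operator is obtained by replacing $S$ with $e^{i\omega}$. Using the binomial series, define $L=-S\nabla^\gamma$. Then $\|L\|\le2$ and $LX_l\subseteq X_{l+1}$, and the symbol is

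$$L(\omega)=-\bigl(2\sin(\omega/2)\bigr)^\gamma e^{i(\vartheta+(1-\gamma/2)\omega)},\qquad0<\omega<2\pi.\tag{2.1}$$

The plan is to compose $L$ with symmetric averages at all scales. This lowers the Lipschitz constant by a power of $n$ without changing the argument of the symbol. Symmetric averages do not preserve $X_l$, so we replace them by one-sided filters wherever the tail of $x$ drops rapidly. These replacements will be so sparse that their effect on the angle is $o(c)$.

Fix an even, nonnegative $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)>0$. Let $A_k$ be convolution with $\varphi(t/h_k)/\sum_{t'}\varphi(t'/h_k)$, so that $A_0=I$. Put $A_0^+=I$ and $A_k^+=(2S^{-h_k}-S^{-2h_k})A_k$ for $k\ge1$. Define finite convolution operators by

$$h_k\nabla G_k=A_{k-1}-A_k,\qquad h_k\nabla G_k^+=A_{k-1}^+-A_k^+,\qquad h_k\nabla N_k=A_k-A_k^+.$$

The values $A_k^+x(t)$ and $G_k^+x(t)$ involve only $x(t')$ with $t'\ge t$, while $N_kx(t)$ involves only $t'>t-h_k$.

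For a sequence $y$, write $[y]_k(t)=\max_{0\le d\le2}|(h_k\nabla)^dy(t)|$. The product rule gives $[yy']_k\lesssim[y]_k[y']_k$. The three right-hand sides above have symbols that vanish to second order at $0$ and decrease rapidly in $h_k|\omega|$ for $|\omega|\le\pi$. So the symbols of $(h_k\nabla)^dG_k$, $(h_k\nabla)^dG_k^+$ and $(h_k\nabla)^dN_k$, for $d\le2$, are $O(\min\{h_k|\omega|,(h_k|\omega|)^{-1}\})$. By Plancherel's theorem,

$$\sum_{k\ge1}\bigl\|[G_ky]_k+[G_k^+y]_k+[N_ky]_k\bigr\|^2\lesssim\|y\|^2.\tag{2.2}$$

Fix a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\kappa(y)=\beta(y-7)\beta(\ell+2-y)$. This function equals $1$ on $[9,\ell]$ and vanishes outside $(8,\ell+1)$. For $x\in X$ and $1\le k\le m$, define

$$
\begin{gathered}
E_\infty=\nu\sqrt{1+\|x\|^2},\qquad E(t)^2=E_\infty^2+\sum_{t'\ge t}x(t')^2,\qquad D_{k,d}(t)=\log\frac{E(t-dh_k)}{E(t+dh_k)},\\
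b_k=A_k(\beta\circ D_{k,4}),\qquad C_k(t)=\frac1{h_k}\sum_{t'}\kappa\Bigl(\frac{t-t'}{h_k}\Bigr)\beta\bigl(2D_{k,6}(t')\bigr),\qquad\rho_k=e^{-\eta C_k}.
\end{gathered}\tag{2.3}
$$

Thus $b_k$ detects a drop of the tail at scale $h_k$, and $\rho_k$ switches that scale off after many recent drops. For $j\ge0$, put

$$w_j=\exp\Bigl(-c\sum_{j<k\le m}\rho_k\Bigr),\qquad v_k=w_k-w_{k-1},\qquad\theta_k=\rho_k\mathbf 1_{\{D_{k,6}\ge1\}}.\tag{2.4}$$

In particular, $w_j=1$ for $j\ge m$. With pointwise products of sequences, define

$$
\begin{aligned}
\Phi(x)&=A_mx+\sum_{k=1}^mh_k\nabla\bigl(w_{k-1}G_kx-v_kb_kN_kx\bigr)\\
&=A_m^+x+\sum_{k=1}^mh_k\nabla\bigl(w_{k-1}G_k^+x+v_k(1-b_k)N_kx\bigr).
\end{aligned}\tag{2.5}
$$

The two expressions agree for arbitrary bounded coefficients $b_k,w_k$ with $w_m=1$. Indeed, their difference telescopes, because $h_k(G_k^+-G_k)=h_kN_k-h_{k-1}N_{k-1}$, where $N_0=0$. Since $E\ge\nu$, the coefficients are smooth functions from $X$ to $l_\infty(\mathbb Z)$. Hence $\Phi$ is smooth.

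We shall compare $\Phi'(x)$ with the linear operator

$$W=A_m+\sum_{k=1}^mw_{k-1}(A_{k-1}-A_k)=w_jI+\sum_{k=1}^mv_k\bigl(A_k-\mathbf 1_{k\le j}I\bigr),\tag{2.6}$$

where the second equality holds for every $j\ge0$.

**Lemma 2.2.** *If $\ell$ is large enough, the following hold for all $m$ and $x$.*

(a) *We have $|(h_k\nabla)^d\rho_k|\lesssim\eta\rho_k$ for $d=1,2$. Moreover, $|\log(w_k/w_j)|\le c|k-j|$ and*

$$|\log(w_k(t')/w_k(t))|\lesssim c\log(1+\eta|t-t'|/h_k).$$

(b) *The sum of $\theta_k$ over any $\ell h_k$ consecutive integers is $O(h_k/\eta)$.*

(c) *$w_j\le e^{cj}n^{-c/2}$ for every $j\ge0$.*

*Proof.* (a) The functions $\kappa'$ and $\kappa''$ are bounded and supported in two unit intervals. Thus $|(h_k\nabla)^dC_k|\lesssim1$ for $d=1,2$, which gives the first estimate. Consequently $|\rho_k(t)-\rho_k(t')|\lesssim\min\{1,\eta|t-t'|/h_k\}$. The other estimates follow by summing over the scales.

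(b) List in increasing order the points of the interval at which $D_{k,6}\ge1$. At least $r-9h_k$ of them precede the $r$th point by a distance in $[9h_k,\ell h_k]$. So $C_k\ge r/h_k-9$ at the $r$th point. Now sum a geometric series.

(c) Since $\beta(2y)\lesssim y$ for $y\ge0$, the number $C_k(t)$ is at most a constant times the variation of $\log E$ on

$$[\,t-(\ell+7)h_k,\ t-h_k\,].\tag{2.7}$$

As $k$ varies, these intervals have overlap $O(\log\ell)$. The total variation of $\log E$ is at most $\log(2/\nu)$. Therefore

$$\sum_k(1-\rho_k)\le\eta\sum_kC_k\lesssim\eta(\log\ell)(a+4)m.$$

For large $\ell$ the left side is at most $m/2$, and then $w_j\le e^{cj-cm/2}$. □

Let $g=1/(100n)$, and let $x^\circ$ be the positive unit vector proportional to $(e^{-g|t|})_{t\in\mathbb Z}$.

**Lemma 2.3.** (a) *If $x\in X_l$, then $\|(I-P_{l+1})L\Phi(x)\|\lesssim n\nu(1+\|x\|)$.*

(b) *There is $\mu_0\ge g^\gamma$ such that $f_0=\mu_0x^\circ+L\Phi(x^\circ)$ belongs to $X_n$.*

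*Proof.* (a) In the second expression in (2.5), only the terms $v_k(1-b_k)N_kx$ contribute at $t>l$. If $b_k(t)<1$ at such a point, then $E(t-h_k)\le e^2E(t)\le8E_\infty$. In these terms we may therefore replace $x$ by $x\mathbf 1_{\{E\le8E_\infty\}}$, whose norm is at most $8E_\infty$. It follows that $\|(I-P_l)\Phi(x)\|\lesssim nE_\infty$. Finally, $LX_l\subseteq X_{l+1}$.

(b) At $x^\circ$ we have $E(t)\le e^gE(t+1)$, so $D_{k,6}\le12ng<1/2$. Thus $b_k=0$, $\rho_k=1$ and $\Phi(x^\circ)=Wx^\circ$. Here $W$ is convolution with a symmetric probability distribution on $(-n,n)$. For $t\ge n$ we get $Wx^\circ(t)=\tau x^\circ(t)$, where $\tau\ge1$ is the mean of $\cosh(gt')$ under that distribution. The assertion holds with $\mu_0=\tau e^g(1-e^{-g})^\gamma\ge g^\gamma$. □

To estimate $\Phi'$ we separate the frequencies. Choose smooth functions $\pi_j\ge0$ on $\mathbb R/2\pi\mathbb Z$, with $d$th derivatives $O_d(h_j^d)$, such that

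$$\sum_{j\ge0}\bigl(\pi_j(\omega)^2+\pi_j(-\omega)^2\bigr)=1\qquad(\omega\ne0).$$

We take $\pi_0$ supported in $[1/2,\pi+1/(4p)]$, and $\pi_j$ supported in $[2^{-j-1},2^{-j+1}]$ for $j\ge1$. Let $\Pi_j$ have symbol $\pi_j$. For real $u$ we have $\|u\|^2=2\sum_j\|\Pi_ju\|^2$.

Put $\Omega_0=[1/4,\pi+1/(2p)]$ and $\Omega_j=[2^{-j-2},2^{-j+2}]$ for $j\ge1$. Let $\lambda_j$ be $h_j^\gamma L(\omega)$ multiplied by a smooth cutoff that equals $1$ on $\Omega_j$ and is supported in a slightly larger band. We use the same letter for the corresponding operator, and put $B_j=\lambda_j\Pi_j=h_j^\gamma\Pi_jL$.

Each of the operators

$$\lambda_j,\qquad2^{|k-j|}(A_k-\mathbf 1_{k\le j}I)\lambda_j,\qquad(h_j\nabla)^{\pm1}B_j\tag{2.8}$$

has a symbol with support of length $O(1/h_j)$ and $d$th derivative $O_d(h_j^d)$. Its kernel is therefore $O_d(h_j^{-1}(1+|t|/h_j)^{-d})$ for every $d$. We write $K_j(t)=h_j^{-1}(1+|t|/h_j)^{-2}$.

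**Lemma 2.4.** *For $x,u\in X$ there are nonnegative sequences $\Theta_j$ and $U_j$ such that, pointwise,*

$$|B_j\Phi'(x)u-WB_ju|\le c\,w_j\Theta_jU_j.$$

*Here $\sum_j\|U_j\|^2\lesssim\|u\|^2$ and $\Theta_j\lesssim1$. The mean of $\Theta_j^2$ over any $\ell^2h_j$ consecutive integers is $O(\ell^{-1/4})$.*

*Proof.* A dot denotes the derivative at $x$ in the direction $u$.

*Step 1: the variation of the tails.* For $r\in\mathbb Z$, let $I_r=\{t:2^{-r-1}<E(t)\le2^{-r}\}$. Put $\varepsilon_r=0$ if $I_r$ is empty, and otherwise put

$$\varepsilon_r=\sum_{r'\ge r}2^{r-r'}\|u\mathbf 1_{I_{r'}}\|+2^rE_\infty\|u\|.$$

Since $2^rE_\infty\le1$ for nonempty $I_r$, Young's inequality gives $\sum\varepsilon_r^2\lesssim\|u\|^2$. We have

$$E(t)\dot E(t)=\sum_{t'\ge t}x(t')u(t')+\nu^2\langle x,u\rangle.$$

On $I_r$, both the absolute value and the variation of this sequence are at most $2^{-r}\varepsilon_r$. As $E$ is monotone, the absolute value and the variation of $\dot E/E$ on $I_r$ are $O(2^r\varepsilon_r)$. For $t'\in I_r$, the variation of $\dot E/E$ on $\{E\ge E(t')/8\}$ is consequently $O(\Gamma_r)$, where

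$$\Gamma_r=\sum_{r'\le r+3}2^{r'}\varepsilon_{r'},\qquad\sum_r4^{-r}\Gamma_r^2\lesssim\|u\|^2.$$

Put $x^r=x\mathbf 1_{\{E\le8\cdot2^{-r}\}}$, so that $\|x^r\|\le8\cdot2^{-r}$. Define a sequence $V_k$ by

$$V_k=[G_ku]_k+[N_ku]_k+\Gamma_r\bigl([G_k^+x^r]_k+[N_kx^r]_k\bigr)\quad\text{on }I_r.$$

By (2.2),

$$\sum_k\|V_k\|^2\lesssim\|u\|^2+\sum_r\Gamma_r^2\|x^r\|^2\lesssim\|u\|^2.\tag{2.9}$$

*Step 2: the coefficients.* Fix $j$ and $t$. Use the first expression in (2.5) to differentiate the argument, and the second to differentiate the coefficients. This gives

$$(B_j\Phi'(x)u-WB_ju)(t)=\sum_{k=1}^m(B_jh_k\nabla y_k)(t),\tag{2.10}$$

where

$$y_k=(w_{k-1}-w_{k-1}(t))G_ku-v_kb_kN_ku+\dot w_{k-1}G_k^+x+\bigl(\dot v_k(1-b_k)-v_k\dot b_k\bigr)N_kx.$$

We estimate $[y_k]_k$ at a point $t'\in I_r$. Put $\Delta=2^{|k-j|}(1+|t-t'|/h_j)$. For small $c$, Lemma 2.2(a) and the bound $\log(1+y)\lesssim y^{1/4}$ give, at $t'$,

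$$w_k\lesssim\Delta^{1/4}w_j(t),\qquad[w_{k-1}-w_{k-1}(t)]_k\lesssim c\eta^{1/4}\Delta^{1/2}w_j(t),\qquad[v_k]_k\lesssim c\rho_kw_k.$$

By (2.3), $[\dot C_k]_k(t')$ is at most a constant times the variation of $\dot E/E$ on the interval (2.7), with $t'$ in place of $t$. The overlap bound for these intervals yields $\sum_k[\dot\rho_k]_k\lesssim\eta(\log\ell)\Gamma_r$. Hence

$$[\dot w_{k-1}]_k+[\dot v_k]_k\lesssim c\eta(\log\ell)w_k\Gamma_r\lesssim c\eta^{1/4}w_k\Gamma_r.$$

The differences of $b_k$ and $\dot b_k$ at $t'$ involve only $D_{k,4}(t'')$ with $|t''-t'|\le2h_k$. Thus $[b_k]_k$ and $[\dot b_k]_k$ vanish unless $D_{k,6}(t')\ge1$. If $D_{k,4}(t'')<2$ for such a $t''$, then $E$ lies within a factor $8$ of $E(t')$ throughout $[t''-4h_k,t''+4h_k]$. In that case $|\dot D_{k,4}(t'')|\lesssim\Gamma_r$. Since $\beta'=0$ on $[2,\infty)$, we obtain

$$[v_kb_k]_k\lesssim c\theta_kw_k,\qquad[v_k\dot b_k]_k\lesssim c\theta_kw_k\Gamma_r.$$

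If no such $t''$ has $D_{k,4}(t'')<2$, then $[1-b_k]_k$ and $[\dot b_k]_k$ vanish at $t'$. Otherwise $E(t'-h_k)\le8E(t')$, so $[N_kx]_k=[N_kx^r]_k$ at $t'$. In all cases $[G_k^+x]_k=[G_k^+x^r]_k$ at $t'$. Altogether,

$$[y_k]_k(t')\lesssim c\,w_j(t)\,\Delta^{1/2}\bigl(\eta^{1/4}+\theta_k(t')\bigr)V_k(t').$$

*Step 3: summation over the scales.* We have

$$B_jh_k\nabla=2^{k-j}(h_j\nabla B_j)=2^{j-k}\bigl((h_j\nabla)^{-1}B_j\bigr)(h_k\nabla)^2.$$

Use the first form for $k\le j$ and the second for $k>j$. The kernel bounds for (2.8) show that (2.10) is at most a constant times

$$c\,w_j(t)\sum_k2^{-|k-j|/2}\,K_j*\bigl((\eta^{1/4}+\theta_k)V_k\bigr)(t)$$

in absolute value. By the Cauchy–Schwarz inequality, the asserted estimate holds with

$$\Theta_j^2=\sum_k2^{-|k-j|/2}K_j*(\eta^{1/2}+\theta_k^2),\qquad U_j^2=C\sum_k2^{-|k-j|/2}K_j*V_k^2.$$

Clearly $\Theta_j\lesssim1$, and (2.9) gives the bound for $U_j$. If $h_k\le\ell h_j$, Lemma 2.2(b) bounds the mean of $\theta_k^2$ over $\ell^2h_j$ consecutive integers by $O(1/(\eta\ell))=O(\ell^{-1/2})$. The remaining $k$ have total weight $O(\ell^{-1/2})$. Since $\eta^{1/2}=\ell^{-1/4}$, the last assertion follows. □

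**Lemma 2.5.** *If $\ell$ is large enough, then for every $m$ the mapping $L\Phi$ is $q$-relaxed generalized monotone and has Lipschitz constant $O(n^{-c/2})$.*

*Proof.* Fix $x,u\in X$ and put $J=\Phi'(x)$. Since $v_k\lesssim c2^{|k-j|/4}w_j$, formulas (2.6) and (2.8) give $|WB_ju|\lesssim w_j\,K_j*|\Pi_ju|$. Lemmas 2.4 and 2.2(c) then yield

$$\|\Pi_jLJu\|\lesssim h_j^{-\gamma}e^{cj}n^{-c/2}\bigl(\|\Pi_ju\|+\|U_j\|\bigr).$$

For $c\le\gamma\log2$, squaring and summing proves the Lipschitz bound. By Lemma 2.1, it remains to bound $\|u+s^{-1}LJu\|$ from below for each $s>0$.

*Step 1: localization.* Choose a real Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]$. By Poisson summation, it can be normalized so that $\sum_{k\in\mathbb Z}\chi(y-k)^2=1$. Put $\Lambda=c^{-2}$. Fix $j$, write $h=h_j$ and $\lambda=\lambda_j$, and for $z\in\Lambda h\mathbb Z$ put

$$\chi_z(t)=\chi\Bigl(\frac{t-z}{\Lambda h}\Bigr),\qquad f=\chi_z\Pi_ju,\qquad F=\chi_z\Pi_j(u+s^{-1}LJu),\qquad\tau=\frac{w_j(z)}{sh^\gamma}.$$

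The Fourier transform of $f$ is supported in $\Omega_j$. Define

$$\mathcal M=\mathbf 1_{\{|t-z|\le\Lambda^2h\}}\Bigl(\frac W{w_j(z)}-I\Bigr)=m_*I+\sum_km_k(A_k-\mathbf 1_{k\le j}I).$$

The sequences $m_*$ and $m_k$ are real. By Lemma 2.2(a), $|m_*|\lesssim c\log(1/c)$ and $|m_k|\lesssim c2^{|k-j|/4}$. Thus $\mathcal M$ has norm $O(c\log(1/c))$ on sequences with Fourier transform supported in $\Omega_j$. We claim that

$$F=f+\tau(\lambda f+Y),\qquad Y=\mathcal M\lambda f+c\Theta_je+c^2e',\tag{2.11}$$

where $\sum_{j,z}(\|e\|^2+\|e'\|^2)\lesssim\|u\|^2$.

To see this, put $\langle t\rangle=1+|t-z|/(\Lambda h)$. Lemma 2.2(a) gives $w_j(t)/w_j(z)\lesssim\langle t\rangle$. The error in Lemma 2.4 therefore contributes a term $c\Theta_je$ with $|e|\lesssim\langle t\rangle^{-1}U_j$.

It remains to compare $\chi_zWB_ju/w_j(z)$ with $(I+\mathcal M)\lambda f$. Let $R$ be an operator of either of the first two types in (2.8), and let $y=\Pi_ju$. The decay of its kernel gives

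$$|\chi_zRy-R(\chi_zy)|\lesssim\Lambda^{-1}\langle t\rangle^{-3}K_j*|y|,\qquad|\chi_zRy|\lesssim\langle t\rangle^{-3}K_j*|y|.$$

Where $|t-z|\le\Lambda^2h$, use the first estimate and (2.6). Elsewhere use both estimates and $\langle t\rangle\ge\Lambda$. The difference is $c^2e'$ with $|e'|\lesssim\langle t\rangle^{-1}K_j*|y|$. Since $\sum_z\langle t\rangle^{-2}\lesssim1$, the claim follows.

*Step 2: a local inequality.* Put $\mathcal R^2=\|f\|^2+\|e\|^2+\|e'\|^2$, so that $\|Y\|\lesssim c\log(1/c)\mathcal R$. We prove that

$$\|F\|^2\ge\sin^2\vartheta\,\|f\|^2-Cc\ell^{-1/8}\mathcal R^2.\tag{2.12}$$

By (2.1), on $\Omega_j$ we have

$$|\lambda(\omega)|\asymp1,\qquad|\lambda(\omega)-\lambda(\omega')|\gtrsim h|\omega-\omega'|.\tag{2.13}$$

For the second estimate, compare moduli when $j\ge1$ and arguments when $j=0$.

Let $\tau_0=3/\inf_j\min_{\Omega_j}|\lambda_j|$. If $\tau\ge\tau_0$, then (2.11) gives $\|F\|\ge(\tau_0/\tau)\|F\|\ge2\|f\|-\tau_0\|Y\|$. Hence $\|F\|^2\ge2\|f\|^2-\tau_0^2\|Y\|^2$, which implies (2.12).

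Now let $\tau<\tau_0$. Put $\zeta=-e^{i\vartheta}\cos\vartheta$ and $Z=(\tau\lambda-\zeta)f$. Then $|1+\zeta|=\sin\vartheta$, and for $\omega\in\Omega_j$,

$$\operatorname{Re}\bigl((1+\bar\zeta)\zeta\bigr)=0,\qquad\operatorname{Re}\bigl((1+\bar\zeta)\lambda(\omega)\bigr)=|\lambda(\omega)|\sin\vartheta\,\sin\bigl((1-\gamma/2)\omega\bigr)\ge0.\tag{2.14}$$

Since $F=(1+\zeta)f+Z+\tau Y$, it follows that

$$\|F\|^2\ge\sin^2\vartheta\,\|f\|^2+\tfrac12\|Z\|^2-\tau^2\|Y\|^2+2\operatorname{Re}\langle(1+\zeta)f,\tau Y\rangle.\tag{2.15}$$

Let $\omega_0$ minimize $|\tau\lambda-\zeta|$ on $\Omega_j$. We have

$$h|\omega-\omega_0|\lesssim|\tau\lambda(\omega)-\zeta|\qquad(\omega\in\Omega_j).\tag{2.16}$$

Indeed, if $\tau$ is below a suitable constant, the right side is at least $|\zeta|/2$. Otherwise it is at least $\tau|\lambda(\omega)-\lambda(\omega_0)|/2$, and (2.13) applies. Here we use $|\zeta|\gtrsim1$, which holds because $q>0$.

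We apply (2.16) twice. First, the symbol of $A_k-\mathbf 1_{k\le j}I$ is real and has derivative $O(h2^{-|k-j|})$ on $\Omega_j$. Replacing it by its value at $\omega_0$ gives $\|\mathcal Mf-\tilde mf\|\lesssim c\|Z\|$ for a bounded real sequence $\tilde m$. Now $\tau\mathcal M\lambda f=\zeta\mathcal Mf+\mathcal MZ$, and $\operatorname{Re}\langle(1+\zeta)f,\zeta\tilde mf\rangle=0$ by (2.14). Therefore

$$|\operatorname{Re}\langle(1+\zeta)f,\tau\mathcal M\lambda f\rangle|\lesssim c\log(1/c)\|f\|\|Z\|.$$

Second, $\|\nabla|f|\|\le\|(S-e^{i\omega_0})f\|\lesssim\|Z\|/h$. On an interval $I$ of $\ell^2h$ integers,

$$\max_I|f|^2\le\frac2{\ell^2h}\sum_I|f|^2+2\ell^2h\sum_I\bigl|\nabla|f|\bigr|^2.$$

Partitioning $\mathbb Z$ into such intervals and using Lemma 2.4, we obtain $\|\Theta_jf\|\lesssim\ell^{-1/8}(\|f\|+\ell^2\|Z\|)$.

The last term of (2.15) is consequently $O(c\ell^{-1/8}\mathcal R^2+c\ell^2\mathcal R\|Z\|)$. The part containing $Z$ is absorbed by $\frac12\|Z\|^2$ at a cost of $O(c^2\ell^4\mathcal R^2)$. Since $c^2\ell^4=c/\ell$, this proves (2.12).

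*Step 3: conclusion.* Summing (2.12) over $j$ and $z$ gives

$$\|u+s^{-1}LJu\|^2\ge\bigl(\sin^2\vartheta-Cc\ell^{-1/8}\bigr)\|u\|^2.$$

As $0<\delta<\pi/2$ and $\vartheta=\delta+\pi c/8$, we have $\sin^2\vartheta-\sin^2\delta\gtrsim c$. For large $\ell$ the right side is at least $\sin^2\delta\,\|u\|^2$, and Lemma 2.1 applies. □

**Theorem 2.2.** *For every $q\in(0,1)$ and $a>0$ there is $\sigma=\sigma(q,a)>0$ such that, in the model of Definition 1.2,*

$$\mathcal N(\mu)\ge\mu^{-p-\sigma}$$

*for all sufficiently small $\mu$. Also, $\mathcal N_{\rm aff}(\mu)\gtrsim\mu^{-p}$ for all sufficiently small $\mu$.*

*Proof.* Fix $\ell$ as in the preceding lemmas, and put

$$T_0(x)=\frac\mu{\mu_0}\bigl(L\Phi(x)-f_0\bigr).$$

By Lemmas 2.3 and 2.5, this mapping is $q$-relaxed generalized monotone and satisfies $\mu x^\circ+T_0(x^\circ)=0$. Its Lipschitz constant is at most $C_1\mu n^{\gamma-c/2}$ for a constant $C_1$. Choose the largest $n=2^m$ for which this number is at most $1$. Then

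$$n\asymp\mu^{-1/(1/p-c/4)}.$$

Since $1/(1/p-c/4)>p+c/4$, we have $n\ge\mu^{-p-c/4}$ for small $\mu$. It suffices to show that $n$ evaluations are not enough.

Regard $l_2(\mathbb Z;\mathbb R^d)$ as a subspace of $H$, where $d>2(n+1)/\nu^2$. Let $\xi_t$, $t\in\mathbb Z$, be independent, uniformly distributed unit vectors in $\mathbb R^d$. Define an isometry $Q:X\to H$ by $Qx=(x(t)\xi_t)_t$, and put $T=QT_0Q^*$. This mapping is $1$-Lipschitz and $q$-relaxed generalized monotone. The solution of (1.2) is the unit vector $Qx^\circ$.

Run a given method with the following simulated answer to its $l$th query $x_l$:

$$QP_{n+l}T_0(P_{n+l-1}Q^*x_l).$$

Denote its output by $x_{n+1}$. By induction, $x_l$ is independent of $(\xi_t)_{t\ge n+l}$. The conditional mean of $\|(I-P_{n+l-1})Q^*x_l\|^2$ is therefore at most $\|x_l\|^2/d$. By Markov's inequality, with probability greater than $1/2$,

$$\|(I-P_{n+l-1})Q^*x_l\|\le\nu(1+\|x_l\|),\qquad1\le l\le n+1.\tag{2.17}$$

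Suppose that (2.17) holds. By Lemma 2.3 and the bound $\mu/\mu_0\lesssim n$, each simulated answer differs from $Tx_l$ by $O(n^2\nu(1+\|x_l\|))$. Since $n^2\nu=n^{-a-1}$ and $n\ge1/\mu$, this error is admissible for small $\mu$.

If the output were within distance $1/2$ of $Qx^\circ$, then (2.17) would give $\|(I-P_{2n})x^\circ\|\le1/2+5\nu/2$. For small $\mu$ this is impossible, because

$$\|(I-P_{2n})x^\circ\|^2=\frac{e^{-2g(2n+1)}}{1+e^{-2g}}>0.47.$$

Consider now the admissible oracle that gives the simulated answer whenever its error is admissible, and the exact answer otherwise. On the event (2.17), its run agrees with the simulated run, and the method fails. The success probability averaged over $Q$ is thus below $1/2$, so it is below $1/2$ for some fixed $Q$. This proves the first assertion with $\sigma=c/4$.

For the second assertion, repeat the argument with $\Phi=I$, $c=0$ and $\gamma=1/p$. Lemma 2.3 is then immediate. Formula (2.1) gives $|s+L(\omega)|\ge s\sin\delta$, which replaces Lemma 2.5. The resulting mapping is affine, and $n\asymp\mu^{-p}$. □

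*Remark* 2.1. For large $a$ the gap is between finite exponents, because the classical continuation argument in Lemma 2.1 is constructive. Put $s_k=\mu(1+\frac14\sin\delta)^{k_0-k}$, where $k_0$ is least such that $s_0\ge2$. Let $\mathcal S_0(y,x)=(y-Tx)/s_0$. Let $\mathcal S_k(y,x)$ be the result of applying $\mathcal S_{k-1}(y+(s_{k-1}-s_k)x,\cdot)$ three times, starting from $x$.

The point $z=(s_kI+T)^{-1}y$ is the fixed point of the $\frac14$-contraction $x\mapsto(s_{k-1}I+T)^{-1}(y+(s_{k-1}-s_k)x)$. Suppose that $\|x-z\|=d$ and all evaluation errors are at most $\varepsilon$. Induction gives $\|\mathcal S_k(y,x)-z\|\le d/2+2^k\varepsilon$, with all queries within distance $4^k(d+2^k\varepsilon)$ of $x$. Take $\varepsilon=2^{-k_0-3}$ and apply $\mathcal S_{k_0}(0,\cdot)$ twice, starting from $0$. If $a$ is large in terms of $q$ and $\mu$ is small, this gives $\mathcal N(\mu)\le2\cdot3^{k_0}=\mu^{-O(1)}$.

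*Remark* 2.2. For monotone $T$, the cost of (1.2) has order $1/\mu$ in both the affine and the nonlinear case [11, 16]. Theorems 2.1 and 2.2 show that, for $a>2p+2$, this agreement fails by a power of $\mu$ for every $q\in(0,1)$. We have not determined the nonlinear exponent, and our $\sigma$ is very small. Nor do we prove a separation for exact evaluations. The floor $E_\infty$ in (2.3), which is needed for Lemma 2.2(c), produces the small term in Lemma 2.3(a) that the evaluation error conceals.
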